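# Two-Sided Convex Estimates of Aggregate Fluctuations in Consensus Networks Driven by Stable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somarakis and Motee introduced the cumulative scale $\Sigma_\alpha$ of a consensus network with independent $\alpha$-stable inputs of equal scale, and bounded it from above. Their bound can be too large by a power of the number $n$ of agents. We give two-sided estimates on all connected, undirected, weighted graphs, in terms of a convex and monotone function of the Laplacian. For $1<\alpha\le2$, the two sides differ by the factor $\alpha 8^{2-\alpha}/(2\alpha-2)$, which does not depend on the network and equals one for Gaussian noise. For fixed $0<\alpha\le1$, they differ by a factor $O(\ln n)$. Among monotone estimates, both the order $1/(\alpha-1)$ and the order $\ln n$ are optimal. We also give closed-form spectral sums that match $\Sigma_\alpha$ up to constants depending only on $\alpha$, on all such graphs when $\alpha>3/2$ and on vertex-transitive ones when $\alpha>1$.

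**Index Terms.** Consensus, stable noise, performance measures, convex design, heat kernel.

## I. Introduction

When a consensus network is driven by white noise, its steady-state dispersion is proportional to the sum of the reciprocal non-zero Laplacian eigenvalues. This formula shows how performance scales with size and dimension [2]. It is also convex in the link weights and decreases when a link is strengthened, which makes optimal design tractable [3], [4].

Heavy-tailed inputs have no variance. For $\alpha$-stable inputs, Somarakis and Motee [1] replaced the total variance by the cumulative scale $\Sigma_\alpha$. They expressed it as an integral that can rarely be evaluated, and observed numerically that the best topology depends on $\alpha$.

### A. Shortcomings of the Available Estimates

The main estimate of [1], its Theorem 2, compares every Laplacian eigenvalue with every other. It is informative when the non-zero spectrum is tightly clustered. On a cycle with $n$ nodes, however, it is at least of order $n^5$, while $\Sigma_\alpha=O(n^{4-\alpha})$ (Example 2). It has no matching lower bound, so minimizing it carries no guarantee of near-optimality.

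### B. Related Literature & Contributions

We know of no sharper estimate of $\Sigma_\alpha$ published since [1]. The nearest results concern reversible Markov chains. Interpolation compares worst-case $L^p$ mixing times for $p>1$ [5]. Spectral measures control return probabilities and $L^2$ mixing [6], [7]. Total variation mixing times are sensitive to bounded changes of the weights [8]. The quantity $\Sigma_\alpha$ sums over all starting nodes and all times, and these results do not determine its order.

Our main result, Theorem 1, bounds $\Sigma_\alpha$ from both sides by one convex, monotone function of the Laplacian, on every connected undirected graph. The gap is independent of the network for $\alpha>1$ and logarithmic in $n$ for $\alpha\le1$. Theorem 2 shows that no monotone estimate has a gap of smaller order. Theorem 3 gives closed-form bounds, and Corollary 1 gives design guarantees.

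Several tools are borrowed. The lower estimate combines the Golden–Thompson inequality with a weighted variant of the interpolation argument behind Russo's Hausdorff–Young theorem [9]. The case $\alpha<1$ uses Nummelin's splitting and the first-entrance last-exit decomposition [10]. Lemma 3 uses the entropy method for Hölder-type inequalities, as in [11]. The upper estimate interpolates a quadratic expression in the heat kernel, chosen to remove the consensus mode.

## II. Preliminaries

For a vector or matrix $X$, write $|X|_p$ for the entrywise $\ell^p$ (quasi-)norm. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|X\|_p$ is their $\ell^p$ norm. We put $x^\pm=\max\{\pm x,0\}$, $D_u=\operatorname{diag}(u)$, $J=\frac1n\mathbf 1\mathbf 1^T$ and $M_n=I-J$. The semidefinite order is $\succeq$. Integrals without limits are over $t\in(0,\infty)$.

We use the following classical facts. See [12, Ch. II and §IX.3] for the first three, and [13], [14] for the last two.

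**Proposition 1.**

1. If $A,B$ are Hermitian and $p\ge1$, then $\|e^{A+B}\|_p\le\|e^{B/2}e^Ae^{B/2}\|_p$.
2. For every complex square matrix $A$ and every $m$, $\prod_{k\le m}s_k(e^A)\le\prod_{k\le m}s_k(e^{(A+A^*)/2})$.
3. If two non-increasing positive sequences satisfy $\prod_{k\le m}x_k\le\prod_{k\le m}y_k$ for all $m$, then $\sum x_k\le\sum y_k$.
4. The function $A\mapsto\ln\operatorname{tr}e^A$ is convex and non-decreasing on Hermitian matrices.
5. Let $T(z)$ be an entire matrix function, bounded on $0\le\operatorname{Re}z\le1$. Suppose $\|T(z)\|_{p_j}\le m_j$ on $\operatorname{Re}z=j$, where $j=0,1$ and $p_j\in[1,\infty]$. Then $\|T(x)\|_p\le m_0^{1-x}m_1^x$ for $0<x<1$ and $1/p=(1-x)/p_0+x/p_1$. The same holds for entrywise norms.

*Algebraic Graph Theory.* The following assumption applies throughout.

**Assumption 1.** Graphs have $n\ge2$ nodes and positive link weights, and are undirected and connected.

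The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $q_k=(q_{ik})_i$. Define
$$H_t=e^{-tL}-J=[f_{ij}(t)],\qquad g(t)=\operatorname{tr}H_t,\qquad \Phi_\alpha(t)=\sum_{i,j}|f_{ij}(t)|^\alpha .$$
Thus $f_{ij}(t)=\sum_{k\ge2}q_{ik}q_{jk}e^{-\lambda_kt}$, $H_sH_t=H_{s+t}$, $f_{ii}>0$ and $|f_{ij}(t)|\le e^{-\lambda_2t}$. Since $e^{-tL}$ is doubly stochastic,
$$f_{ij}\ge-\frac1n,\qquad \sum_jf_{ij}=0,\qquad \sum_j|f_{ij}|\le2. \tag{1}$$
Let $\delta_i=\sum_jf_{ij}^-$ and $\delta=\frac1n\sum_i\delta_i=\Phi_1/(2n)$. These functions are non-increasing in $t$, because $e^{-tL}$ contracts $\ell^1$. As $0\le nf_{ij}^-\le1$,
$$\Phi_\alpha(t)\ge n^{2-\alpha}\delta(t)\qquad(0<\alpha\le1). \tag{2}$$

Fix an $n\times(n-1)$ matrix $U$ whose columns form an orthonormal basis of $\mathbf 1^\perp$. For real symmetric $A$, put
$$Z(A)=\operatorname{tr}\exp(-U^TAU).$$
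Then $Z(tL)=g(t)$. If $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $A$, Cauchy interlacing gives
$$\sum_{k\ge2}e^{-\mu_k}\le Z(A)\le\operatorname{tr}e^{-A}. \tag{3}$$

## III. Problem Statement

The network of [1] is
$$dx_t=-Lx_t\,dt+dz_t,\qquad y_t=M_nx_t,$$
where $z$ has independent $\alpha$-stable Lévy components of equal scale. In steady state, output $i$ is stable with some scale $\sigma_i$ [1, Theorem 1]. In the normalization of [1], the cumulative scale is
$$\Sigma_\alpha(L)=\sum_i\sigma_i^\alpha=\frac1\alpha\int\Phi_\alpha(t)\,dt. \tag{4}$$
It does not depend on the skewness of the inputs.

Call a function $\mathcal R$ of the Laplacian *monotone* if $L'\succeq L$ implies $\mathcal R(L')\le\mathcal R(L)$. We seek a convex, monotone $\mathcal R$ such that $\mathcal R\le\Sigma_\alpha\le\kappa\mathcal R$ on all graphs with $n$ nodes, with $\kappa$ as small as possible.

## IV. A Convex Measure of Aggregate Deviations

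A slow mode contributes more to $\Sigma_\alpha$ when it is spread over many agents, so eigenvalues alone are not enough (Example 3). We detect this spreading by placing a potential on the nodes.

**Definition 1.** For $1<\alpha\le2$, let
$$F_\alpha(t)=\inf_{u\in\mathbb R^n}\ Z\big(tL+(2-\alpha)D_u\big)^{\alpha-1}\Big(\sum_ie^{(\alpha-1)u_i}\Big)^{2-\alpha}, \tag{5}$$
$$\mathcal S_\alpha(L)=\frac{\alpha-1}{\alpha^2}\int F_\alpha(t)\,dt .$$
For $0<\alpha\le1$ and $n\ge3$, let $\gamma=1+1/\ln n$ and
$$\mathcal S_\alpha(L)=\frac{n^{2-2\alpha}}{\ln n}\int F_\gamma(t)^\alpha\,dt .$$

Whenever $\alpha>1$ we write $\theta=\alpha-1$. The expression minimized in (5) is unchanged when a constant is added to all coordinates of $u$.

**Proposition 2.** The function $\mathcal S_\alpha$ is positive, finite, convex, monotone and homogeneous of degree $-1$ in $L$. If $1<\alpha\le2$ and $f_{ii}(t)\le\chi g(t)/n$ for all $i$, then
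$$(n/\chi)^{2-\alpha}g(t)^{\alpha-1}\le F_\alpha(t)\le n^{2-\alpha}g(t)^{\alpha-1}. \tag{6}$$

*Proof.* The choice $u=0$ gives the upper bound in (6). Let $\pi_i=f_{ii}(t)/g(t)$ and $\bar u=\sum_i\pi_iu_i$. The convex function $\ln Z$ lies above its tangent at $tL$, so
$$Z\big(tL+(1-\theta)D_u\big)\ge g(t)e^{-(1-\theta)\bar u}.$$
By Jensen's inequality, $\sum_ie^{\theta u_i}\ge\frac n\chi\sum_i\pi_ie^{\theta u_i}\ge\frac n\chi e^{\theta\bar u}$. This proves (6). Since $\chi=n$ is always admissible, $\mathcal S_\alpha$ is positive and finite.

By Proposition 1.4, the logarithm of the expression in (5) is jointly convex in $(L,u)$ and monotone in $L$. Hence $\ln F_\alpha(t)$ is convex and monotone in $L$, and so is every positive power of $F_\alpha(t)$. Integration preserves both properties. Homogeneity follows by rescaling $t$. ∎

## V. Two-Sided Spectral Bounds

**Theorem 1.** *Let Assumption 1 hold. If $1<\alpha\le2$, then*
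$$\mathcal S_\alpha(L)\le\Sigma_\alpha(L)\le\kappa_\alpha\,\mathcal S_\alpha(L),\qquad \kappa_\alpha=\frac{\alpha\,8^{2-\alpha}}{2(\alpha-1)} .$$
*If $0<\alpha\le1$ and $n\ge3$, then*
$$c_\alpha\,\mathcal S_\alpha(L)\le\Sigma_\alpha(L)\le\frac{108\ln n}{\alpha}\,\mathcal S_\alpha(L),$$
*where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* We use two claims, proved in the Appendix.

**Claim 1.** *For $1<\alpha\le2$ and $t\ge0$,*
$$F_\alpha\Big(\frac{\alpha t}{\alpha-1}\Big)\le\Phi_\alpha(t)\le8^{2-\alpha}F_\alpha(2t).$$

Integrating Claim 1 and using (4) proves the first assertion.

**Claim 2.** *For $0<\alpha\le1$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$\int\Phi_\alpha\,dt\le n^{2-2\alpha}\int\Phi_1^\alpha\,dt\le C_\alpha\int\Phi_\alpha\,dt .$$

Let $\alpha\le1$. It remains to pass from $\Phi_1$ to $\Phi_\gamma$. Since $x\le e^3x^\gamma$ for $x\ge n^{-3}$,
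$$\Phi_\gamma\le\Phi_1\le e^3\Phi_\gamma+n^2\min\{n^{-3},e^{-\lambda_2t}\}.$$
The $\alpha$-th power of the last term has integral $n^{-\alpha}(3\ln n+1/\alpha)/\lambda_2\le3/(\alpha\lambda_2)$. Also $\Phi_\gamma\ge|H_t|_2^\gamma\ge e^{-2\lambda_2t}$, so $\int\Phi_\gamma^\alpha\,dt\ge1/(2\alpha\lambda_2)$. Subadditivity of $x^\alpha$ now yields
$$\int\Phi_\gamma^\alpha\,dt\le\int\Phi_1^\alpha\,dt\le27\int\Phi_\gamma^\alpha\,dt. \tag{7}$$
Apply Claim 1 with index $\gamma$, for which $\gamma/(\gamma-1)=1+\ln n\le2\ln n$. This gives
$$\tfrac12\mathcal S_\alpha\le n^{2-2\alpha}\int\Phi_\gamma^\alpha\,dt\le4(\ln n)\,\mathcal S_\alpha .$$
Together with (7) and Claim 2, this proves the second assertion. ∎

For example, $\kappa_2=1$, $\kappa_{1.9}\approx1.30$ and $\kappa_{1.5}\approx4.24$. If $n\ge3$ and $1<\alpha<\gamma$, then $\Phi_\gamma\le\Phi_\alpha\le\Phi_1$. By (7) with exponent one, $\mathcal S_\gamma$ then estimates $\Sigma_\alpha$ within a factor $O(\ln n)$. A factor $O(\min\{(\alpha-1)^{-1},\ln n\})$ is therefore attained uniformly on $(1,2]$.

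### A. Optimality of the Factors

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for infinitely many $n$. If $\mathcal R$ is monotone and $\mathcal R\le\Sigma_\alpha\le\kappa\mathcal R$ on all graphs with $n$ nodes, then*
$$\kappa\ge c\min\{(\alpha-1)^{-1},\ln n\}\quad(1<\alpha\le2),\qquad \kappa\ge c\,\alpha\ln n\quad(0<\alpha\le1).$$

*Proof.* There are $c_0>0$ and arbitrarily large 3-regular unit-weight graphs with $\lambda_2\ge c_0$ [15]. Let $L$ be the Laplacian of one of them. Then $L\succeq c_0M_n$, and $c_0M_n$ is the Laplacian of a uniformly weighted complete graph. Monotonicity and (4) give
$$\Sigma_\alpha(L)\le\kappa\,\Sigma_\alpha(c_0M_n)\le\kappa\,\frac{n+n^{2-\alpha}}{\alpha^2c_0}. \tag{8}$$
The random walk generated by $-L$ jumps at rate 3. By Markov's inequality, at time $t$ it lies within distance $12t$ of its starting node $i$ with probability at least $3/4$. This ball has at most $3\cdot2^{12t}$ nodes, which is at most $n/4$ when $t\le t_n=\frac1{12}\log_2(n/12)$. For such $t$, the sum of $f_{ij}(t)$ over the ball is at least $1/2$.

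For $\alpha>1$, Hölder's inequality gives $\Phi_\alpha(t)\ge\frac n{12}2^{-12\theta t}$. For $\alpha\le1$, we have $\delta(t)\ge1/2$, and (2) gives $\Phi_\alpha(t)\ge n^{2-\alpha}/2$. Integrate over $[0,t_n]$ and compare with (8). ∎

### B. Closed-Form Estimates

For $1<\alpha\le2$, let $m_{ik}=\sum_{l=2}^kq_{il}^2$, with $m_{i1}=0$, and put
$$\mathcal E_\alpha=\sum_{i=1}^n\sum_{k=2}^n\frac{m_{ik}^{\theta}-m_{i,k-1}^{\theta}}{\lambda_k},\qquad \mathcal Z_\alpha=n^{2-\alpha}\sum_{k=2}^n\frac{(k-1)^\theta-(k-2)^\theta}{\lambda_k}.$$

**Theorem 3.** *Let Assumption 1 hold.*

1. *If $1<\alpha\le2$, then $\Sigma_\alpha\le\frac{2^{1-\alpha}}{\alpha\theta}\mathcal E_\alpha\le\frac{2^{1-\alpha}}{\alpha\theta}\mathcal Z_\alpha$, with equalities at $\alpha=2$.*
2. *If $3/2<\alpha\le2$ and $r=\lceil\alpha/(2\alpha-3)\rceil$, then $\Sigma_\alpha\ge\frac{2^{\alpha-r\theta}}{\alpha r}\mathcal E_\alpha$.*
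3. *If $1<\alpha\le2$ and $f_{ii}(t)\le\chi g(t)/n$ for all $i,t$, then $\Sigma_\alpha\ge\frac{\theta}{\alpha^2}\chi^{\alpha-2}\mathcal Z_\alpha$. For vertex-transitive weighted graphs one may take $\chi=1$.*
4. *If $0<\alpha\le1$, then $\Sigma_\alpha\le4\alpha^{-2}n^{2-\alpha}\max_{k\ge2}(\ln k)/\lambda_k$.*

*Proof.* Lemma 2 of the Appendix gives
$$\mathcal E_\alpha\le\sum_i\int f_{ii}^\theta\,dt\le\frac{\mathcal E_\alpha}\theta,\qquad \mathcal Z_\alpha\le n^{2-\alpha}\int g^\theta\,dt. \tag{9}$$

*Part 1.* Hölder's inequality, (1) and $\sum_jf_{ij}(t)^2=f_{ii}(2t)$ give $\Phi_\alpha(t)\le2^{1-\theta}\sum_if_{ii}(2t)^\theta$. The first inequality follows from (9). With $1/\lambda_{n+1}=0$, summation by parts gives
$$\mathcal E_\alpha=\sum_{k=2}^n\Big(\frac1{\lambda_k}-\frac1{\lambda_{k+1}}\Big)\sum_im_{ik}^\theta .$$
By concavity, $\sum_im_{ik}^\theta\le n^{1-\theta}(k-1)^\theta$, so $\mathcal E_\alpha\le\mathcal Z_\alpha$. At $\alpha=2$ every step is an equality.

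*Part 2.* Apply Lemma 3 of the Appendix to $K=[|f_{ij}(t)|/2]$. Since $f_{ii}(rt)\le2^r(K^r)_{ii}$, we obtain $\sum_if_{ii}(rt)^\theta\le2^{r\theta-\alpha}\Phi_\alpha(t)$. Integrate and use (9).

*Part 3.* Combine Theorem 1, (6) and (9). On a vertex-transitive graph, $f_{ii}$ does not depend on $i$.

*Part 4.* Let $t_*$ be the stated maximum. Hölder's inequality gives $\Phi_\alpha(t)\le n^{2-\alpha}\min\{2^\alpha,g(2t)^{\alpha/2}\}$. For $t\ge t_*$,
$$g(2t)\le\sum_{k\ge2}k^{-2t/t_*}\le4^{1-t/t_*}.$$
Hence $\int\Phi_\alpha\,dt\le n^{2-\alpha}t_*\big(2+\frac1{\alpha\ln2}\big)\le4n^{2-\alpha}t_*/\alpha$. ∎

### C. Connection with Network Design

**Corollary 1.** *Under the assumptions of Theorem 1, let $\kappa=\kappa_\alpha$ if $\alpha>1$, and $\kappa=108\ln n/(\alpha c_\alpha)$ if $\alpha\le1$.*

1. *If $L_*$ minimizes $\mathcal S_\alpha$ over a set $\mathcal C$ of Laplacians on $n$ nodes, then $\Sigma_\alpha(L_*)\le\kappa\inf_{\mathcal C}\Sigma_\alpha$. This minimization is a convex problem when $\mathcal C$ is convex.*
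2. *If $L'\succeq cL$ with $c>0$, then $\Sigma_\alpha(L')\le(\kappa/c)\Sigma_\alpha(L)$.*

*Proof.* Both statements hold for $\mathcal S_\alpha$ with $\kappa=1$, by Proposition 2. Theorem 1 transfers them to $\Sigma_\alpha$. ∎

Thus, for $\alpha>1$, adding any collection of links raises $\Sigma_\alpha$ by at most the factor $\kappa_\alpha$. Moreover, every graph has a reweighted subgraph with $O(n)$ links and $L\preceq L'\preceq2L$ [16]. For $\alpha>1$, this subgraph preserves $\Sigma_\alpha$ within the factor $2\kappa_\alpha$.

## VI. Examples

Implied constants in this section may depend on $\alpha$ and on the dimension $d$.

**Example 1** (Tori). The unit-weight $d$-dimensional torus with equal sides and $n$ nodes is vertex-transitive and has $\lambda_k\asymp(k/n)^{2/d}$ for $k\ge2$. For $1<\alpha\le2$, Theorem 3 gives
$$\frac{\Sigma_\alpha}n\asymp\begin{cases}n^{1+2/d-\alpha},&d<2/(\alpha-1),\\ \ln n,&d=2/(\alpha-1),\\ 1,&d>2/(\alpha-1).\end{cases}$$
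At $\alpha=2$ these are the scaling laws of [2]. The same critical dimension occurs for the heat equation with stable noise [17].

**Example 2** (Comparison with [1]). Put $p=\max\{1,\alpha\}$. The upper bound in [1, Theorem 2] is at least
$$\frac{\big(\sum_{k\ge2}\Lambda^{(k)}\big)^{p-1}}{\alpha(n-1)^\alpha}\sum_{k\ge2}|q_k|_\alpha^{2\alpha}\Lambda^{(k)},\qquad \Lambda^{(k)}=\sum_{m\ge2}\Big(\frac{\Gamma(\alpha+1)|\lambda_k-\lambda_m|^\alpha}{(\alpha\min\{\lambda_k,\lambda_m\})^{\alpha+1}}\Big)^{1/p}.$$
On a long unit-weight cycle, $q_{ik}^2\le2/n$, so $|q_k|_\alpha^{2\alpha}\ge(n/2)^{2-\alpha}$. For $k\ge n/2$, the term $m=2$ gives $\Lambda^{(k)}\gtrsim n^{2(\alpha+1)/p}$. The bound is therefore at least of order $n^{4+p}$. Theorem 3 gives $O(n^{4-\alpha})$ for all $\alpha$, and a matching lower bound for $\alpha>1$.

We do not compare with the near-Gaussian estimate [1, Theorem 3]. Its proof infers $|\ln|f_{ij}||\le|\ln g|$ from $|f_{ij}|\le g$, and this step fails, for instance, when $g(t)=1$.

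**Example 3** (Localized and extended modes). Let $1<\alpha<2$, $0<\varepsilon<1$ and $L=M_n-(1-\varepsilon)qq^T$. Here $q\perp\mathbf 1$ is a unit vector whose coordinates satisfy $q^{(i)}q^{(j)}\ge-1/n$. Then $L$ is a Laplacian with spectrum $\{0,\varepsilon,1,\dots,1\}$. As $\varepsilon\to0$,
$$\varepsilon\Sigma_\alpha\to\alpha^{-2}|q|_\alpha^{2\alpha},\qquad \varepsilon\mathcal E_\alpha\to\sum_i|q^{(i)}|^{2\theta}.$$
For even $n$ and coordinates $\pm n^{-1/2}$, we have $|q|_\alpha^{2\alpha}=n^{2-\alpha}$. For $q\propto(n-1,-1,\dots,-1)$, we have $|q|_\alpha^{2\alpha}\le16$. Networks with equal spectra can thus differ by a factor of order $n^{2-\alpha}$.

For the second vector, $\sum_i|q^{(i)}|^{2\theta}\ge(n-1)n^{-2\theta}$. Hence $\mathcal E_\alpha/\Sigma_\alpha$ is unbounded when $\alpha<3/2$, and the threshold in Theorem 3.2 cannot be lowered.

## VII. Discussion

For $\alpha>1$, the convexity and monotonicity of the Gaussian performance measure survive up to a factor that depends only on $\alpha$. For $\alpha\le1$, where the noise has no mean, a logarithmic loss is sufficient, and it is necessary for every monotone estimate.

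We do not claim that the numerical constants are optimal. Near a uniformly weighted complete graph, the bound of [1] may be smaller than the upper bound of Theorem 1, though by no more than the factor $\kappa$ of Corollary 1. Whether $\mathcal E_\alpha$ is comparable to $\Sigma_\alpha$ at $\alpha=3/2$ remains open.

## Appendix

**Lemma 1.** *For a complex $n\times n$ matrix $X$ with singular values $s_k$, let*
$$\Psi(X)=\tfrac1n\big[(\mathbf 1^TX\mathbf 1)X-X\mathbf 1\mathbf 1^TX\big].$$
*Then $\Psi(e^{-tL})=H_t$, $|\Psi(X)|_1\le\frac2n|X|_1^2$, and $|\Psi(X)|_2^2\le s_1^2\sum_{k\ge2}s_k^2$.*

*Proof.* The first two assertions are immediate. Let $e=\mathbf 1/\sqrt n$ and $x=Xe$. If $x=0$ then $\Psi(X)=0$, so assume $x\ne0$.

A column $y$ of $X$ corresponds to the column $(e^Tx)y-(e^Ty)x$ of $\Psi(X)$. This vector is unchanged when $y$ is replaced by its component $y_\perp$ orthogonal to $x$. By Bessel's inequality, its squared length is
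$$|e^Tx|^2|y_\perp|_2^2+|e^Ty_\perp|^2|x|_2^2\le|x|_2^2|y_\perp|_2^2=|x|_2^2|y|_2^2-|x^*y|^2 .$$
Put $G=X^*X$ and $\sigma=\operatorname{tr}G$. Summing over the columns gives
$$|\Psi(X)|_2^2\le e^T(\sigma G-G^2)e\le\max_ks_k^2(\sigma-s_k^2).$$
The maximum occurs at $k=1$, because $(s_1^2-s_k^2)(\sigma-s_1^2-s_k^2)\ge0$ for $k\ge2$. ∎

**Lemma 2.** *Let $0<\theta\le1$, $a_k\ge0$, $m_k=\sum_{l=2}^ka_l$ and $D=\sum_{k=2}^n(m_k^\theta-m_{k-1}^\theta)/\lambda_k$. Then*
$$D\le\int\Big(\sum_{k=2}^na_ke^{-\lambda_kt}\Big)^\theta dt\le D/\theta .$$

*Proof.* Put $x_k=e^{-\lambda_kt}$, $x_{n+1}=0$ and $S_k=\sum_{l=2}^ka_lx_l$. Then $S_n=\sum_km_k(x_k-x_{k+1})$. The weights $x_k-x_{k+1}$ are non-negative and sum to at most one, so concavity gives
$$S_n^\theta\ge\sum_km_k^\theta(x_k-x_{k+1})=\sum_k(m_k^\theta-m_{k-1}^\theta)x_k .$$
Since $S_{k-1}\ge m_{k-1}x_k$, concavity also gives $S_k^\theta-S_{k-1}^\theta\le(m_k^\theta-m_{k-1}^\theta)x_k^\theta$. Sum this over $k$ and integrate both estimates. ∎

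**Lemma 3.** *Let $K$ be symmetric and entrywise non-negative, with positive diagonal and row sums at most one. If $3/2<\alpha\le2$ and $r\ge\alpha/(2\alpha-3)$ is an integer, then*
$$\sum_i\big((K^r)_{ii}\big)^{\theta}\le\sum_{i,j}K_{ij}^\alpha .$$

*Proof.* Let $b$ and $a$ be the logarithms of the left and right sides. Choose $X_0=i$ with probability proportional to $((K^r)_{ii})^\theta$. Given $X_0$, choose a closed walk $X_0,\dots,X_r=X_0$ with probability proportional to $\prod_lK_{X_lX_{l+1}}$. Let $h$ denote Shannon entropy, $h_l=h(X_l)$ and $e_l=\mathbb E\ln K_{X_lX_{l+1}}$. Then
$$b=h_0+\theta\Big[h(X_1,\dots,X_{r-1}\mid X_0)+\sum_{l=0}^{r-1}e_l\Big].$$
Row and column sums are at most one, so Gibbs' inequality gives
$$\Delta_l:=-e_l-h(X_{l+1}\mid X_l)\ge0,\qquad \Delta_l':=-e_l-h(X_l\mid X_{l+1})\ge0 .$$
We have $\Delta_l-\Delta_l'=h_l-h_{l+1}$. Hence $\sum_l\Delta_l=\sum_l\Delta_l'=:S$, and $h_0-h_m\le S$ for every $m$.

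Fix $0\le m<r$. Reveal the walk forward up to $X_m$ and backward down to $X_{m+1}$. The chain rule gives
$$b\le h_0+\theta\Big[e_m-\sum_{l<m}\Delta_l-\sum_{l>m}\Delta_l'\Big]=h_0+\theta\big[e_m-(h_0-h_m)-S+\Delta_m'\big].$$
Gibbs' inequality also gives $a\ge h(X_m,X_{m+1})+\alpha e_m=h_m-\Delta_m+\theta e_m$. Therefore
$$b-a\le(1-2\theta)S+\Delta_m+\theta\Delta_m'.$$
Averaging over $m$ yields $b-a\le(3-2\alpha+\alpha/r)S\le0$. ∎

### Proof of Claim 1

For $\alpha=2$, all three quantities equal $g(2t)$. Let $1<\alpha<2$, $p=\alpha/\theta$ and $z_0=2\theta/\alpha\in(0,1)$.

*Lower bound.* Put $r_i=\sum_j|f_{ij}(t)|^\alpha>0$ and
$$T(z)_{ij}=\operatorname{sgn}(f_{ij})\,|f_{ij}|^{\alpha(1-z/2)}(r_ir_j)^{(z-1)/2},$$
with zero entries where $f_{ij}=0$. On $\operatorname{Re}z=0$, symmetry and the Cauchy–Schwarz inequality give
$$|x^*T(z)y|\le\sum_{i,j}|f_{ij}|^\alpha\frac{|x_i|}{\sqrt{r_i}}\frac{|y_j|}{\sqrt{r_j}}\le|x|_2|y|_2,$$
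so $\|T(z)\|_\infty\le1$. On $\operatorname{Re}z=1$, we have $\|T(z)\|_2^2=\Phi_\alpha(t)$. Since $z_0/2=1/p$, Proposition 1.5 gives $\|T(z_0)\|_p^p\le\Phi_\alpha(t)$.

Choose $u_i=\theta^{-1}\ln r_i$ and $B=-\frac{1-\theta}pD_u$. Then $T(z_0)=e^{B/2}H_te^{B/2}$. Adding a multiple of $J$ to the argument of $Z$ does not change its value. By (3) and Proposition 1.1, for every $s>0$,
$$Z\big(ptL+(1-\theta)D_u\big)\le\|e^{-tL-sJ+B}\|_p^p\le\|e^{B/2}(H_t+e^{-s}J)e^{B/2}\|_p^p .$$
Letting $s\to\infty$ bounds the left side by $\Phi_\alpha(t)$. Also $\sum_ie^{\theta u_i}=\Phi_\alpha(t)$. Substitution in (5) gives $F_\alpha(pt)\le\Phi_\alpha(t)$.

*Upper bound.* Fix $u$, shifted so that $\sum_ie^{\theta u_i}=n$. Put $v=\theta u^+$, so that $v\ge0$ and $\sum_ie^{v_i}\le2n$. Define
$$X(z)=\exp\big(-tL+(1-z/z_0)D_v\big).$$
By Lemma 1, $\Psi(X(z_0))=H_t$.

The Lie product formula gives $X(z)=\lim_m\big(Pe^{(1-z/z_0)D_v/m}\big)^m$, where $P=e^{-tL/m}$ is doubly stochastic. For $\operatorname{Re}z\ge0$, the entrywise $\ell^1$ norm of this product is at most
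$$\sum_{i_0,\dots,i_m}\prod_{l=1}^mP_{i_{l-1}i_l}\,\exp\Big(\frac1m\sum_{l=1}^mv_{i_l}\Big)\le\sum_ie^{v_i}\le2n .$$
The first inequality uses convexity of the exponential and double stochasticity. Hence $|\Psi(X(z))|_1\le8n$ on the whole strip $0\le\operatorname{Re}z\le1$.

On $\operatorname{Re}z=1$, the Hermitian part of the exponent of $X(z)$ is $-A/2$, where
$$A=2tL+(1-\theta)D_{u^+}\succeq0 .$$
Let $0\le\mu_1\le\dots\le\mu_n$ be the eigenvalues of $A$, and let $s_k=s_k(X(z))$. Proposition 1.2 gives $s_1\le1$ and, for $2\le m\le n$,
$$\prod_{k=2}^m(s_1s_k)^2\le\prod_{k=1}^ms_k^2\le\prod_{k=2}^me^{-\mu_k}.$$
By Lemma 1, Proposition 1.3, (3) and $u^+\ge u$,
$$|\Psi(X(z))|_2^2\le\sum_{k\ge2}e^{-\mu_k}\le Z(A)\le Z\big(2tL+(1-\theta)D_u\big).$$
Since $(1-z_0)+z_0/2=1/\alpha$, the entrywise form of Proposition 1.5 yields
$$\Phi_\alpha(t)\le(8n)^{1-\theta}\,Z\big(2tL+(1-\theta)D_u\big)^\theta .$$
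Take the infimum over $u$. ∎

### Proof of Claim 2

The first inequality is Hölder's. Put $\varphi=n^{\alpha-2}\Phi_\alpha$, the mean of $|nf_{ij}|^\alpha$ over all pairs. For the second inequality it suffices to prove $\int\delta^\alpha\,dt\le C\int\varphi\,dt$, with $C$ depending only on $\alpha$.

Let $\eta=8^{-1/\alpha}/4\le1/32$. The function $\delta$ decreases continuously from $1-1/n$ to zero, so $\delta(\tau)=\eta^2$ for some $\tau>0$. By (2),
$$\tau\le\eta^{-2}\int\varphi\,dt. \tag{10}$$

*Step 1: splitting.* Fix $s\in[2\tau,4\tau]$. Let $P=e^{-sL}$ and $\mathcal B=\{i:\delta_i(s/2)\le\eta\}$. By Markov's inequality, $|\mathcal B|\ge(1-\eta)n$. For $i,j\in\mathcal B$,
$$nP_{ij}\ge\frac1n\sum_k\big(1-nf_{ik}^-(s/2)\big)\big(1-nf_{jk}^-(s/2)\big)\ge1-2\eta .$$
Thus $P=bb^T+R$, where $b=\sqrt{(1-2\eta)/n}\,\mathbf 1_{\mathcal B}$ and $R$ is symmetric and entrywise non-negative. Since $P$ is positive and stochastic and $b\neq0$, the Perron–Frobenius theorem shows that $R$ has spectral radius less than one.

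Put $\omega=(b^T\mathbf 1)^2/n\ge1-4\eta$ and, for $k\ge0$,
$$a_k=(b^T\mathbf 1)R^kb,\qquad p_k=\frac{\mathbf 1^Ta_k}n,\qquad \rho_k=\sum_{l\ge k}p_l .$$
We have $a_0=\mathbf 1-R\mathbf 1$, so $\sum_ka_k=\mathbf 1$. Hence $(p_k)$ is a probability distribution with exponentially decaying tail and $p_0=\omega$. Moreover $p_k-p_{k+1}=a_0^Ta_k/n\ge0$, and the mean of $a_k$ over $\mathcal B$ is $(p_k-p_{k+1})/\omega$.

Let $w_0=1-\omega\le4\eta$ and, for $m\ge1$,
$$w_m=b^TP^{m-1}b-\omega=b^TH_{(m-1)s}b .$$
The sequence $(w_m)_{m\ge0}$ is non-negative and non-increasing.

Expand $(bb^T+R)^m$ according to the first and last occurrences of $bb^T$, and use $\mathbf 1\mathbf 1^T=\sum_{k,l}a_ka_l^T$. This gives
$$nH_{ms}=nR^m+\frac1\omega\sum_{k+l<m}w_{m-1-k-l}\,a_ka_l^T-N_m,\qquad N_m=\sum_{k+l\ge m}a_ka_l^T. \tag{11}$$
The first two terms are entrywise non-negative, so $\delta(2ms)\le\sum_{k+l\ge2m}p_kp_l\le2\rho_m$. With $A=\sum_{m\ge0}\rho_m^\alpha<\infty$, it follows that
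$$\int\delta^\alpha\,dt\le2s\sum_{m\ge0}\delta(2ms)^\alpha\le16\tau A. \tag{12}$$

*Step 2: a renewal identity.* Multiply $P^m=R^m+\sum_{k<m}P^{m-1-k}bb^TR^k$ by $a_0^T/n$ on the left and by $\mathbf 1$ on the right. This gives $\omega=\sum_{k\le m}p_k(\omega+w_{m-k})$, that is,
$$\omega\rho_{m+1}=\sum_{k\le m}p_kw_{m-k}.$$
Use this with $2m-1$ in place of $m$, and split the sum at $k=m$. We obtain $\rho_{2m}\le2(w_m+4\eta\rho_m)$ for $m\ge1$. Let $W=\sum_{m\ge1}w_m^\alpha$. Since $(4\eta)^\alpha=1/8$,
$$A\le2+2\sum_{m\ge1}\rho_{2m}^\alpha\le2+4W+\frac A2,\qquad\text{so}\qquad A\le4+8W. \tag{13}$$

*Step 3: pairs in $\mathcal B$.* Among the non-negative terms of (11), keep only the one with $k=l=0$. For $i,j\in\mathcal B$ and $m\ge1$, this gives
$$(1-2\eta)w_{2m-1}\le|nf_{ij}(2ms)|+(N_{2m})_{ij}.$$
The mean of $N_{2m}$ over $\mathcal B\times\mathcal B$ is
$$\omega^{-2}\sum_{k+l\ge2m}(p_k-p_{k+1})(p_l-p_{l+1})\le2p_m/\omega\le4p_m .$$
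Take $\alpha$-th powers and average over $\mathcal B\times\mathcal B$, using subadditivity, Jensen's inequality and $|\mathcal B|^2\ge n^2/2$. The result is $w_{2m-1}^\alpha\le4\varphi(2ms)+8p_m^\alpha$. With $Y(s)=\sum_{m\ge1}\varphi(2ms)$, monotonicity of $(w_m)$ gives
$$W\le8Y(s)+16\sum_{m\ge0}p_m^\alpha .$$
Let $\ell=\lceil256^{1/\alpha}\rceil$. Since $(p_m)$ is non-increasing, $\ell p_{m+\ell}\le\rho_m$, and hence $\sum_mp_m^\alpha\le\ell+A/256$. Substitution in (13) yields
$$A\le8+256\ell+128Y(s). \tag{14}$$

*Step 4: averaging the step size.* By (12) and (14), for every $s\in[2\tau,4\tau]$,
$$\int\delta^\alpha\,dt\le16\tau\big(8+256\ell+128Y(s)\big).$$
The left side does not depend on $s$, and
$$\int_{2\tau}^{4\tau}Y(s)\,ds=\int\varphi(t)\sum_{t/(8\tau)\le m\le t/(4\tau)}\frac1{2m}\,dt\le\int\varphi\,dt .$$
Averaging over $s$ and using (10) completes the proof. ∎
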